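\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\eps}{\varepsilon}

\title{Residuals-Based Sample Average Approximation with Chance Constraints\\ and Integer Recourse under Arbitrary Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residuals-based sample average approximation (SAA) builds scenarios at a new covariate from a point forecast and regression residuals. Its theory relies on Lipschitz costs, which excludes chance constraints and integer recourse. We remove this restriction by choosing the fit through tests of its scenarios. Suppose the data are i.i.d.\ from a location-scale model that is polynomial in $p$ parameters, and the violation events and cost level sets have a finite sign description, as in two-stage mixed-integer linear programs. Then the scenarios approximate the conditional probabilities of all these events at once. The root mean square error over the covariate is $O(\sqrt{pV/n})$, where $V$ is a Vapnik--Chervonenkis-type bound for SAA without covariates. Nothing is assumed about the distributions of the errors or the covariates. The bound is relative for rare events, and it extends to piecewise polynomial and misspecified models. We show that the product $pV$ is unavoidable in general and that least squares can fail to be asymptotically feasible. The general estimator is not computationally efficient. For homoscedastic linear models, chance constraints with random right-hand sides, and covariates satisfying a small-ball condition, we give a polynomial-time regression whose guarantee holds at all covariate values simultaneously.
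\end{abstract}

\section{Introduction}

We consider a decision-maker (DM) who observes covariates $X=x$, chooses a decision $z$, and then faces an uncertain vector $Y\in\R^{d_y}$. The DM has a finite sample of $(X,Y)$ and would like to solve
\begin{equation}\label{eq:sp}
v^*_\alpha(x):=\inf_{z\in\Z}\Bigl\{g(z;x):=c_0(z)+\E[c(z,Y)\mid X=x]\ :\ \pr\{Y\in A_z\mid X=x\}\le\alpha\Bigr\}.\tag{SP}
\end{equation}
Here $A_z$ is the set of outcomes under which $z$ fails. The set $\Z$ and the cost $c_0$ are arbitrary. The cost $c$ takes values in $[0,B]$ and may be discontinuous. The case $c\equiv0$ is a chance-constrained program, such as sizing power reserves given a weather forecast. The case $A_z=\emptyset$ includes two-stage programs with bounded integer recourse costs.

Kannan, Bayraksan, and Luedtke \cite{KBL} analyze a general way to generate scenarios for such problems. They assume that $Y=f^*(X)+Q^*(X)\eps$ with $\eps$ independent of $X$, estimate $f^*$ and $Q^*$, and move each residual to the new covariate. They bound the error of the resulting SAA by a Lipschitz constant of the cost times the regression error. This argument does not reach \eqref{eq:sp}, because indicators have no Lipschitz constant. Stochastic constraints, decision-dependent uncertainty, and better guarantees at a given covariate are among the open directions they list.

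Without covariates, SAA needs no continuity. Its sample size is governed by the combinatorial complexity of the events involved, whatever the distribution \cite{LA,ATC}. We ask whether the same is true of residuals-based SAA. There are two obstacles. First, a small regression error is not enough. An arbitrarily small shift can carry a constant fraction of the scenarios across a constraint, and the DM does not know the scale at which this happens. Second, the decision is chosen after $x$ is seen. The relevant event therefore varies with $x$, in a way that depends on the unknown error distribution.

We show that the answer is yes for finite-dimensional models. To compare two fits, we find at each held-out covariate the event on which their scenarios disagree most, and check whether the held-out response fell in it. The residuals are determined by the fit, so these comparisons involve only the regression parameters. The error distribution, which is infinite-dimensional, never has to be modeled.

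\subsection{Relation to existing literature}

Residuals-based scenarios were proposed in \cite{BGM,SD} and analyzed in general in \cite{KBL}. The recent comparison of predictive and generative methods in \cite{HHL} concerns convex, Lipschitz costs. Rahimian and Pagnoncelli \cite{RP} approximate contextual chance constraints by reweighting observations. Heuser and Kesselheim \cite{HK} learn contextual distributions in the L\'evy distance, which tolerates the small shifts that matter here. Conformal methods assume no model, but their coverage is averaged over $X$, and conditional coverage is essentially impossible at that level of generality \cite{BCRT}.

The classical theory of residual empirical distributions assumes a regular error density \cite{Mammen,MSW}. The $\rho$-estimators of Baraud, Birg\'e, and Sart \cite{BBS} handle irregular errors in regression, but require a low-complexity model that approximates the error density. Work on oblivious contamination shows that linear regression can be accurate when only a small part of the error mass lies in a short interval \cite{DNS,DKPT}. That observation underlies one step of our polynomial-time result.

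Our tools have well-known sources. Comparing candidates on their set of largest disagreement is due to Yatracos \cite{Yat}; see also \cite{DL}. Our test statistic and min-max rule are modeled on \cite{BBS}, and our counting argument follows \cite{GJ}. Estimation by making residuals independent of covariates goes back to Manski \cite{Manski}. To our knowledge, no earlier result gives a parametric rate for conditional probabilities, uniformly over events chosen after seeing the covariate, for all error distributions.

\subsection{Summary of main contributions}

All of our results assume i.i.d.\ data.
\begin{enumerate}
\item For piecewise polynomial location-scale models and events with a finite sign description, we prove a distribution-free bound on the error of the scenarios, in mean square over the covariate (Theorem~\ref{thm:main}). It allows misspecification. For well-specified models, it gives conditional feasibility and near-optimality in \eqref{eq:sp} at most covariates, with a sample size proportional to $1/\alpha$ up to logarithms (Corollary~\ref{cor:decisions}).
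\item For homoscedastic linear models and translation-invariant families of events, we extend the bound to all covariate values at once, under a smoothness condition on the covariate distribution (Proposition~\ref{prop:every}).
\item For homoscedastic linear models with random right-hand sides, we obtain such a bound in polynomial time, under a small-ball condition on the covariates (Theorem~\ref{thm:poly}).
\item We show that the three formulations of \cite{KBL} with least squares can fail to be asymptotically feasible (Proposition~\ref{prop:ols}). We also show that the rate in Theorem~\ref{thm:main} cannot be improved in general (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Data-driven SAA framework}\label{sec:frame}

Let $(x^i,y^i)$, $i\in[2n]$, be i.i.d.\ copies of $(X,Y)$, and let $P^x$ be the conditional law of $Y$ given $X=x$. A \emph{model} is a family $\{(f_\theta,Q_\theta):\theta\in\Theta\}$, where $f_\theta(x)\in\R^{d_y}$ and $Q_\theta(x)$ is an invertible matrix. The first half of the data gives the scenarios
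\[
\hat y^j_\theta(x):=f_\theta(x)+Q_\theta(x)Q_\theta(x^j)^{-1}\bigl(y^j-f_\theta(x^j)\bigr),\qquad j\in[n].
\]
Let $\hP^x_\theta$ be their empirical distribution. For fixed $\theta$ and $x$ the scenarios are i.i.d., and we write $P^x_\theta$ for their common law. The model is \emph{well specified} if $Y=f_{\theta^*}(X)+Q_{\theta^*}(X)\eps$ for some $\theta^*\in\Theta$ and some $\eps$ independent of $X$. In that case $P^x_{\theta^*}=P^x$. We do not require $\eps$ to have a density or a mean.

\begin{assumption}\label{ass:events}
There are polynomial maps $\phi_1,\dots,\phi_s:\R^{d_y}\to\R^m$ of degree at most $D$ and a set $\mathcal S\subseteq\{-1,0,1\}^s$ such that the family $\A$ of events
\[
A(w):=\bigl\{y:(\operatorname{sign}(w\cdot\phi_k(y)))_{k\in[s]}\in\mathcal S\bigr\},\qquad w\in\R^m,
\]
contains every nonempty set of the form $A_z$ or $\{y:c(z,y)>t\}$, with $z\in\Z$ and $0\le t<B$.
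\end{assumption}

Our bounds depend on $s$ only through $\log s$, so exponentially long descriptions are allowed.

\begin{example}[Two-stage mixed-integer program]
Let $\Z\subseteq\R^{d_z}$, and let the recourse function be
\[
q(z,y):=\min\{c_v\cdot v+c_u\cdot u\ :\ Wv+W'u\ge h(y)-T(y)z,\ v\in\R_+^{d_v},\ u\in\mathcal U\}.
\]
There are $d_r$ rows, $h$ and $T$ are affine, $\mathcal U$ is finite, and $q\ge0$. Set $c=\min\{q,B\}$, and let $A_z$ be the event that the recourse problem is infeasible. By Farkas' lemma, $q(z,y)\le t$ if and only if some $u\in\mathcal U$ satisfies
\[
\lambda\cdot(h(y)-T(y)z-W'u)\le\lambda_0(t-c_u\cdot u)
\]
for all extreme rays of the cone $\{(\lambda,\lambda_0)\ge0:W^{\mathsf T}\lambda\le\lambda_0c_v\}$. The rays with $\lambda_0=0$ decide feasibility. Take $w=(1,z,t)$, with one more coordinate whose sign selects between the two types of event. Assumption~\ref{ass:events} then holds with $m=d_z+3$, $D=1$, and $\log s\le\log|\mathcal U|+d_v+d_r+2$. If $T$ is constant and $h(y)=y$, adding $d_y$ coordinates to $w$ makes $\A$ closed under translation.
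\end{example}

We compare distributions using the pseudometric
\[
\rho(\mu,\nu):=\sup_{A\in\A}\bigl|\sqrt{\mu(A)}-\sqrt{\nu(A)}\bigr|.
\]
It satisfies $|\mu(A)-\nu(A)|\le2\rho(\mu,\nu)$, and it is more demanding than this for rare events.

We now define the estimator. Given $\theta,\theta'$, and $x$, choose an event $A\in\A$ that attains $\rho(\hP^x_\theta,\hP^x_{\theta'})$, using the same event for $(\theta',\theta)$. Ties are broken as described after Lemma~\ref{lem:vertex}. With $a=\hP^x_\theta(A)$, $b=\hP^x_{\theta'}(A)$, and $0/0=0$, let
\begin{equation}\label{eq:test}
\psi_{\theta\theta'}(x,y):=\frac{a-b}{a+b}\Bigl(\one\{y\in A\}-\frac{a+b}{2}\Bigr).
\end{equation}
Positive values favor $\theta$ over $\theta'$, and $\psi_{\theta'\theta}=-\psi_{\theta\theta'}$. Using the second half of the data, let $\hth$ minimize
\begin{equation}\label{eq:select}
\mathcal T(\theta):=\sup_{\theta'\in\Theta}\ \frac1n\sum_{i=n+1}^{2n}\psi_{\theta'\theta}(x^i,y^i)
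\end{equation}
to within $1/n$. The \emph{tested-residuals SAA} (TR-SAA) at level $\hat\alpha$ is problem \eqref{eq:sp} with $P^x$ replaced by $\hP^x_{\hth}$ and $\alpha$ replaced by $\hat\alpha$. It is an ordinary SAA problem with $n$ scenarios.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\rho_n(x):=\rho(\hP^x_{\hth},P^x)$. The symbol $\E_X$ denotes expectation over a new covariate with the data held fixed. The letter $C$ denotes universal constants that may change between occurrences, and $D\ge1$. As in \cite{KBL}, all functions and selections are assumed measurable.

\section{Analysis of the tested-residuals SAA}

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:finite} proves the general guarantee. Sections~\ref{sec:every} and~\ref{sec:poly} treat linear models. Omitted proofs are in Appendix~\ref{sec:app}.

\subsection{Preliminary results}\label{sec:prelim}

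A class of functions or events has \emph{growth} $G$ if it produces at most $e^G$ distinct vectors of values on any $2n$ points. Let $\mu_n$ be the empirical distribution of $n$ i.i.d.\ draws from $\mu$. We use two published results.

\emph{Relative deviations} \cite[Theorem 5.1]{BBL}. For a class of events with growth $G$, the ratios $(\mu(A)-\mu_n(A))/\sqrt{\mu(A)}$ and $(\mu_n(A)-\mu(A))/\sqrt{\mu_n(A)}$ each have a supremum that exceeds $u>0$ with probability at most $4e^{G-nu^2/4}$. Consequently,
\begin{equation}\label{eq:vc}
\pr\Bigl\{\sup_A\bigl|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\bigr|>u\Bigr\}\le8e^{G-nu^2/4}.
\end{equation}

\emph{Warren's bound} \cite[Corollary 2.1]{GJ}. A list of $L$ polynomials of degree at most $\Delta$ in $k$ real variables takes at most $(8e\Delta L)^k$ sign vectors in $\{-1,0,1\}^L$. In particular, $\A$ has growth $Cm\log(2ns)$.

The next lemma is a standard consequence of symmetrization.

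\begin{lemma}\label{lem:dev}
Let $\Psi$ be a class of functions with values in $[-1,1]$ and growth $G$. Let $0<\lambda\le1$ and $t>0$. With probability at least $1-2e^{-t}$,
\[
\mu_n\psi\ge\mu\psi-4\lambda\,\mu\psi^2-\frac{5(G+t)}{\lambda n}\qquad\text{for all }\psi\in\Psi.
\]
\end{lemma}

We next show that the event in \eqref{eq:test} can be specified by $m$ scenarios.

\begin{lemma}\label{lem:vertex}
Consider a finite list of vectors in $\R^m$ that includes the coordinate vectors. For each $w\in\R^m$, there are a nonsingular matrix $\Gamma$ with rows from the list and a vector $\sigma\in\{-1,0,1\}^m$ such that $\operatorname{sign}(\gamma\cdot\Gamma^{-1}\sigma)=\operatorname{sign}(\gamma\cdot w)$ for every $\gamma$ in the list.
\end{lemma}
\begin{proof}
For each $\gamma$, impose $\gamma\cdot w'\ge1$, $\gamma\cdot w'=0$, or $\gamma\cdot w'\le-1$, according to the sign of $\gamma\cdot w$. The resulting polyhedron contains a large multiple of $w$. Its constraint normals span $\R^m$, so it has a vertex. At that vertex, $m$ linearly independent constraints are tight.
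\end{proof}

Given $\theta,\theta',x$, form the list from the coordinate vectors and the values of the maps $\phi_k$ at the $2n$ scenarios. By Lemma~\ref{lem:vertex}, some event $A(\Gamma^{-1}\sigma)$ attains $\rho(\hP^x_\theta,\hP^x_{\theta'})$. In \eqref{eq:test} we use the first such event in a fixed enumeration of the row indices and signs. To treat both orders of a pair alike, we first sort the pair by a fixed total order on $\Theta$.

\begin{assumption}\label{ass:model}
For any $k$ covariate values, $\Theta$ can be split into at most $M(k)$ parts with the following property. Each part is parametrized by a subset of $\R^p$, and the entries of $f_\theta$ and $Q_\theta$ at these $k$ values are polynomials of degree at most $D$ in that parameter.
\end{assumption}

Models in which $f_\theta$ and $Q_\theta$ are linear in $\theta$ have $M\equiv1$. For sparse linear models, $M$ counts the supports. ReLU networks with $p$ weights and depth $\Lambda$ have $\log M(k)=O(p\Lambda\log(kp))$ and $D=\Lambda$ \cite{BHLM}. Any finite list of fits trained on separate data satisfies the assumption with $p=0$. Define
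\[
V:=m\log(2nms)+\log(2d_yD),\qquad H:=\log M(3n)+(p+1)V.
\]

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{ass:events} and~\ref{ass:model}, for every value of the first half of the data, the class $\{\psi_{\theta\theta'}\}$ has growth $CH$.
\end{lemma}

\subsection{Finite sample guarantees}\label{sec:finite}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:events} and~\ref{ass:model} hold. For every distribution of $(X,Y)$ and every $\eta\in(0,1/2)$, with probability at least $1-\eta$,
\[
\E_X\bigl[\rho_n(X)^2\bigr]\le\gamma_n^2:=C\Bigl(\inf_{\theta\in\Theta}\E_X\bigl[\rho(P^X_\theta,P^X)^2\bigr]+\frac{H+\log(1/\eta)}{n}\Bigr).
\]
The infimum is zero if the model is well specified.
\end{theorem}

\begin{proof}
Let $t=\log(3/\eta)$. Fix a nonrandom $\theta_0$ that attains the infimum to within $1/n$.

\emph{The scenarios of $\theta_0$.} For each $x$, integrating \eqref{eq:vc} gives
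\[
\E\exp\bigl(n\rho(\hP^x_{\theta_0},P^x_{\theta_0})^2/8\bigr)\le9e^{CV}.
\]
Average over $x$ and apply Jensen's and Markov's inequalities. With probability at least $1-e^{-t}$, we obtain
\begin{equation}\label{eq:r}
r:=\E_X\bigl[\rho(\hP^X_{\theta_0},P^X)^2\bigr]\le2\E_X\bigl[\rho(P^X_{\theta_0},P^X)^2\bigr]+C(V+t)/n.
\end{equation}

\emph{Moments of one test.} Condition on the first half of the data. Fix $\theta$ and $x$, and let $A,a,b$ be as in the definition of $\psi=\psi_{\theta_0\theta}$. Put
\[
\xi=\frac{a-b}{a+b},\qquad\Delta=\frac{(a-b)^2}{a+b},\qquad e=\bigl|\sqrt{P^x(A)}-\sqrt a\bigr|.
\]
Then $\Delta\ge(\sqrt a-\sqrt b)^2=\rho(\hP^x_{\theta_0},\hP^x_\theta)^2$ and $e\le\rho(\hP^x_{\theta_0},P^x)$. We also have $|\psi|\le1$, $|\xi|\le1$, and $|\xi|\sqrt a\le\sqrt\Delta$. Since $|P^x(A)-a|\le e(2\sqrt a+e)$ and $P^x(A)\le2a+2e^2$,
\begin{align*}
\E[\psi\mid X=x]&=\tfrac12\Delta+\xi\,(P^x(A)-a)\ge\tfrac12\Delta-2e\sqrt\Delta-e^2\ge\tfrac14\Delta-5e^2,\\
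\E[\psi^2\mid X=x]&\le\xi^2\bigl(P^x(A)+\tfrac14(a+b)^2\bigr)\le\tfrac52\Delta+2e^2.
\end{align*}

\emph{All tests at once.} Apply Lemma~\ref{lem:dev} with $\lambda=1/80$, using Lemma~\ref{lem:count}. With probability at least $1-2e^{-t}$, every $\theta$ satisfies
\begin{equation}\label{eq:alltests}
\frac1n\sum_{i=n+1}^{2n}\psi_{\theta_0\theta}(x^i,y^i)\ge\frac18\E_X\bigl[\rho(\hP^X_{\theta_0},\hP^X_\theta)^2\bigr]-R,\qquad R:=6r+\frac{C(H+t)}{n}.
\end{equation}
By antisymmetry, \eqref{eq:alltests} implies $\mathcal T(\theta_0)\le R$, and hence $\mathcal T(\hth)\le R+1/n$. The left side of \eqref{eq:alltests} at $\theta=\hth$ is at most $\mathcal T(\hth)$. Therefore
\[
\E_X\bigl[\rho(\hP^X_{\theta_0},\hP^X_{\hth})^2\bigr]\le16R+8/n.
\]
The triangle inequality and \eqref{eq:r} complete the proof.
\end{proof}

The supremum over events in Theorem~\ref{thm:main} lies inside the expectation over $X$. This is what allows the DM to optimize separately at each covariate. Under misspecification, the theorem compares TR-SAA with the best scenarios that any fit in the model could produce from unlimited data.

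\begin{corollary}\label{cor:decisions}
Let $\alpha,\kappa\in(0,1]$ and $\hat\alpha=(1-\kappa/4)^2\alpha$. Suppose $\rho_n(x)\le\kappa\sqrt\alpha/4$. Then TR-SAA is feasible at $x$ whenever \eqref{eq:sp} is feasible at level $(1-\kappa)\alpha$, and each of its optimal solutions $\hat z$ satisfies
\begin{equation}\label{eq:sandwich}
\pr\{Y\in A_{\hat z}\mid X=x\}\le\alpha,\qquad g(\hat z;x)\le v^*_{(1-\kappa)\alpha}(x)+B\kappa\sqrt\alpha.
\end{equation}
Suppose also that Assumptions~\ref{ass:events} and~\ref{ass:model} hold, the model is well specified, $\beta\in(0,1)$, and
\[
n\ge\frac{C\,(H+\log(1/\eta))}{\beta\kappa^2\alpha}.
\]
Then, with probability at least $1-\eta$, these conclusions hold for a set of covariates of probability at least $1-\beta$.
\end{corollary}
\begin{proof}
If $\hP^x_{\hth}(A_z)\le\hat\alpha$, then $\sqrt{P^x(A_z)}\le\sqrt{\hat\alpha}+\rho_n(x)\le\sqrt\alpha$. If $P^x(A_z)\le(1-\kappa)\alpha$, then
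\[
\hP^x_{\hth}(A_z)^{1/2}\le(1-\kappa/2)\sqrt\alpha+\rho_n(x)\le\sqrt{\hat\alpha}.
\]
Integrating over the level sets of $c$ shows that the two objectives differ by at most $2B\rho_n(x)$ on $\Z$. This proves \eqref{eq:sandwich}. The last claim follows from Theorem~\ref{thm:main} and Markov's inequality.
\end{proof}

For a purely chance-constrained program, $B=0$. The cost is then no larger than the true optimal value at a slightly smaller risk level, with no slack in the constraints and no constraint qualification. This is the form of guarantee available without covariates \cite{LA}. When there is no chance constraint, the same proof bounds the optimality gap by $4B\rho_n(x)$, whose average over $X$ is at most $4B\gamma_n$.

\subsection{Guarantees at every covariate}\label{sec:every}

We now consider the homoscedastic linear model
\begin{equation}\label{eq:linear}
Y=\theta^*X+\eps,\qquad\theta^*\in\R^{d_y\times d_x},\qquad X_1\equiv1,\qquad\eps\text{ independent of }X,
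\end{equation}
with $f_\theta(x)=\theta x$ and $Q_\theta\equiv I$. Covariate values range over all $x$ with $x_1=1$, and $P^x$ is the law of $\theta^*x+\eps$.

Suppose $\A$ is closed under translation, and let $N(u)$ be the $\rho$-distance between the laws of $\eps$ and $\eps+u$. The function $N$ is even and subadditive. Put $U=\theta^*-\hth$. Then $\rho_n(x)$ is the distance from the empirical law of the residuals to the law of $\eps+Ux$. The triangle inequality gives
\begin{equation}\label{eq:shift}
|\rho_n(x)-\rho_n(x')|\le N(U(x-x'))\le\rho_n(x)+\rho_n(x').
\end{equation}
Accuracy at most covariates therefore spreads to all of them, by the argument of Steinhaus' theorem on difference sets.

\begin{proposition}\label{prop:every}
Suppose Assumption~\ref{ass:events} and \eqref{eq:linear} hold, and $\A$ is closed under translation. Suppose the laws of $X$ and $X+v$ are within total variation distance $1/2$ whenever $v_1=0$ and $\|v\|\le r_0$. On the event of Theorem~\ref{thm:main},
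\[
\rho_n(x)\le9\gamma_n\bigl(1+\E\|X-x\|/r_0\bigr)\qquad\text{for all }x.
\]
\end{proposition}
\begin{proof}
The set $\mathcal G=\{x:\rho_n(x)\le3\gamma_n\}$ has probability at least $8/9$. For $v$ as in the statement, $\pr\{X+v\in\mathcal G\}\ge8/9-1/2>1/9$. So two points of $\mathcal G$ differ by $v$, and \eqref{eq:shift} gives $N(Uv)\le6\gamma_n$. Given $x$, choose $x'\in\mathcal G$ with $\|x-x'\|\le\frac98\E\|X-x\|$. Subadditivity and \eqref{eq:shift} give $\rho_n(x)\le3\gamma_n+6\gamma_n\lceil\|x-x'\|/r_0\rceil$.
\end{proof}

The condition holds with $r_0=1$ when the nonconstant covariates are standard Gaussian. The bound covers values of $x$ outside the range of the data. Since it holds for all $x$ on a single event, it also applies when some covariates in \eqref{eq:linear} are decisions, such as prices.

\subsection{A polynomial-time regression for random right-hand sides}\label{sec:poly}

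We keep model \eqref{eq:linear} and consider the constraint $\pr\{Y\not\le h(z)\mid X=x\}\le\alpha$ for an arbitrary function $h$, with $c\equiv0$. In this section, $\rho$ is defined using the events
\[
A^t:=\{y:y_l>t_l\text{ for some }l\},\qquad t\in\R^{d_y}.
\]
A constraint on $TY$ for a fixed matrix $T$ is covered by taking $TY$ as the response.

\begin{assumption}\label{ass:ball}
The matrix $\Sigma=\E[XX^{\mathsf T}]$ is finite and nonsingular. For some $\tau\in(0,1]$, we have $\pr\{|v\cdot X|\ge\tau\|v\|_\Sigma\}\ge\tau$ for all $v$, where $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma v$.
\end{assumption}

By the Paley--Zygmund inequality, this holds whenever the fourth moment of each linear function of $X$ is bounded by a fixed multiple of its squared second moment. In particular, it follows from the sub-Gaussian condition used for least squares in \cite{KBL}.

Take a third independent sample of size $n$ and split it into $K=\lceil\log_2(3d_y/\eta)\rceil$ blocks of size $\lfloor n/K\rfloor$. For each coordinate $l$, proceed as follows.
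\begin{enumerate}
\item For each block and each $\pi\in\{1/n,\dots,(n-1)/n\}$, solve the quantile regression linear program \cite{KB}
\begin{equation}\label{eq:qr}
\min_{\theta\in\R^{d_x}}\ \sum_{i\in\text{block}}\bigl[(y^i_l-\theta\cdot x^i)_++\pi\,\theta\cdot x^i\bigr].
\end{equation}
\item Select one of these fits by \eqref{eq:select}, using the response $Y_l$ and the upper half-lines as events. Use it as row $l$ of $\hth$.
\end{enumerate}
This takes polynomial time and uses neither $\tau$ nor $\Sigma$.

\begin{theorem}\label{thm:poly}
Suppose \eqref{eq:linear} and Assumption~\ref{ass:ball} hold, $\eta\in(0,1/2)$, and $n\ge K$. Let
\[
\bar\gamma_n:=C_\tau\,d_y\sqrt{\frac{d_x\log n\,\log(3d_y/\eta)}{n}},
\]
where $C_\tau$ depends only on $\tau$. For every distribution of $\eps$, with probability at least $1-\eta$,
\[
\E_X\bigl[\rho_n(X)^2\bigr]\le\bar\gamma_n^2\qquad\text{and}\qquad\rho_n(x)\le\bar\gamma_n\sqrt{x^{\mathsf T}\Sigma^{-1}x}\quad\text{for all }x.
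\]
\end{theorem}

Thus \eqref{eq:sandwich} holds, with $B=0$, at every $x$ in the ellipsoid $x^{\mathsf T}\Sigma^{-1}x\le\kappa^2\alpha/(16\bar\gamma_n^2)$. The proof shows that one quantile level is accurate enough for all levels. It is the level at which the errors are most concentrated, in the sense of $\rho$, and it need not be related to $\alpha$.

\section{Lower bounds}

We first show that the choice of regression matters.

\begin{proposition}\label{prop:ols}
Let $Y=\theta^*X+\eps$, where $X$ is a standard normal scalar and $\eps=\pm1$ with equal probability, independently of $X$. Consider $\min\{z:\pr\{Y>z\mid X=x\}\le\alpha\}$ with $\alpha<1/2$. Fit a line by least squares, form the empirical, jackknife, or jackknife+ scenarios of \cite{KBL}, and solve the sample problem at any fixed level $\hat\alpha\in(0,1)$. For every sufficiently large $x$,
\[
\liminf_{n\to\infty}\ \pr\{\text{the solution has conditional violation probability at least }1/2\}\ge1/2.
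\]
\end{proposition}
\begin{proof}
Let $v$ be the error of the fitted slope, so that $\sqrt n\,v$ is asymptotically standard normal. The empirical scenarios are $\theta^*x+\eps^j+v(x-x^j)$. The largest leverage is $O_p(\log n/n)$ and the largest residual is $O_p(1)$. By the leave-one-out formula, the other two scenario sets differ from this one by $O_p(\log n/n)$, uniformly in $j$.

Choose $x$ with $\pr\{X>x-1\}<\hat\alpha$. When $v<0$, every scenario with $x^j\le x-1$ is at most $\theta^*x+1+v+O_p(\log n/n)$. With probability tending to one, the remaining scenarios form a fraction less than $\hat\alpha$. Hence the solution is below $\theta^*x+1$ with limiting probability at least $1/2$. It is then violated whenever $\eps=1$.
\end{proof}

The sample size estimates in \cite[Section 3.3]{KBL} are the \emph{sum} of an SAA term and a regression term. Theorem~\ref{thm:main} has their \emph{product}. In the present generality, this cannot be avoided.

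\begin{theorem}\label{thm:lower}
Let $p,n\ge1$, and let $q\ge\max\{n,1000\}$ be prime. There is an instance of \eqref{eq:sp} with no chance constraint, $B=1$, and $|\Z|=q$, together with a well-specified model with $p$ parameters, for which Assumptions~\ref{ass:events} and~\ref{ass:model} hold with $H\le Cp\log q$. On this instance, every method that uses $n$ observations has, for some $\theta^*$, an expected optimality gap of at least
\[
\tfrac18\min\bigl\{1,\sqrt{p\log q/n}\bigr\}.
\]
This is so even if the method knows the error distribution.
\end{theorem}
\begin{proof}
Let $\chi$ be the Legendre symbol modulo $q$. Summing over one period, $\sum_j\chi(j)=0$. Also, $\sum_j\chi(j)\chi(j+k)$ equals $q-1$ if $q$ divides $k$, and $-1$ otherwise.

Let $X$ be uniform on $[p]$, let $\Z=\{0,\dots,q-1\}$, and let $Y=\theta^*_X+\eps$ with $\theta^*\in\Z^p$. Set $\delta=\min\{1,\sqrt{p\log q/(4n)}\}$ and
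\[
\pr\{\eps=j\}=\frac{1+\delta\chi(j)}{nq},\qquad j=0,\dots,nq-1.
\]
Let $c_0=0$. Let $c(z,y)=(1-\chi(\lfloor y-z\rfloor))/2$ if $|y-z|\le(n+1)q$, and $c(z,y)=0$ otherwise. The event $\{c(z,y)>t\}$ is determined by the signs of $t-1/2$ and of $y-z-k$ for integers $|k|\le(n+1)q$. Thus $m=3$, $s\le5q^2$, and $D=M=1$. By the identities above, every $z\ne\theta^*_x$ has optimality gap exactly $\delta/2$ at $x$.

Give $\theta^*$ the uniform prior. The Kullback--Leibler divergence of each $P^x$ from the uniform law on $\{0,\dots,(n+1)q-1\}$ is at most $\delta^2+1/n$. Each covariate value occurs $n/p$ times on average. So the mutual information between $\theta^*_x$ and the data is at most $\frac14\log q+1$. Since $q\ge1000$, Fano's inequality shows that any decision differs from $\theta^*_x$ with probability at least $1/2$. The expected gap is at least $\delta/4$.
\end{proof}

For comparison, SAA with $\theta^*$ known has an expected gap of $O(\sqrt{\log q/n})$ on this instance.

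\begin{remark}
For $d_y=1$ and $2\le d_x\le n$, the mean square bound in Theorem~\ref{thm:poly} is optimal up to logarithms. Take standard Gaussian errors and nonconstant covariates, and put the prior $\mathcal N(0,I/n)$ on the slopes. Omitting the constant coordinate, the posterior of $\theta^*x$ is Gaussian with variance at least $\|x\|^4/(n\|x\|^2+\sum_i(x^i\cdot x)^2)$. This exceeds $d_x/(Cn)$ with probability at least $1/4$. Since $\rho(\mathcal N(u,1),\mathcal N(u',1))\ge\min\{|u-u'|,1\}/6$, every estimator of $P^X$ has mean square error at least $d_x/(Cn)$ in $\rho$.
\end{remark}

\section{Conclusion and future work}

For piecewise polynomial location-scale models, residuals-based SAA admits the same kind of distribution-free theory as SAA without covariates. The theory covers chance constraints and integer recourse with bounded costs, and it places no condition on the errors. It requires choosing the fit by the accuracy of its scenarios. For homoscedastic linear models with random right-hand sides and small-ball covariates, quantile regression makes this choice possible in polynomial time.

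Several questions remain. We have no efficient algorithm for \eqref{eq:select} in general. Theorem~\ref{thm:lower} has $m=3$, so it leaves open whether the factor $m$ must multiply $p$. We also do not know whether the dependence on $d_y$ in Theorem~\ref{thm:poly} is optimal. The log-linear variance model of \cite{KBL} is covered only through finite lists of fits. Dependent data and multistage problems are not treated.

\appendix
\section{Omitted proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:dev}}

Let $\omega_i$ be the sample, let $\omega_i'$ be an independent copy, and put $d_i=\psi(\omega_i')-\psi(\omega_i)$. Swap the members of each pair at random. Given the $2n$ points, there are at most $e^G$ vectors $(d_i)$, and $\cosh u\le e^{u^2/2}$. Hence
\[
\E\exp\Bigl(\sup_\psi\sum_i\bigl(\lambda d_i-\lambda^2d_i^2/2\bigr)\Bigr)\le e^G.
\]
Use $d_i^2\le2\psi(\omega_i')^2+2\psi(\omega_i)^2$, Jensen's inequality over the copy, and Markov's inequality. With probability at least $1-e^{-t}$, all $\psi$ satisfy
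\[
(\mu-\mu_n)\psi\le\lambda(\mu+\mu_n)\psi^2+\frac{G+t}{\lambda n}.
\]
Apply the same bound to the class $\{-\psi^2\}$ with $\lambda=1/2$. Since $\psi^4\le\psi^2$, this gives $\mu_n\psi^2\le3\mu\psi^2+4(G+t)/n$ with probability at least $1-e^{-t}$. Substituting proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Fix $2n$ test points. Apply Assumption~\ref{ass:model} to their covariates and to $x^1,\dots,x^n$. There are at most $M(3n)^2$ ways to choose parts containing $\theta$ and $\theta'$. Fix one choice, so that the pair is described by $2p$ real variables.

For each test point $(x,y)$, there are at most $(3(2ns+m))^m$ choices of the row indices of $\Gamma$ and the signs $\sigma$. For each choice, consider the functions
\[
\det\Gamma\qquad\text{and}\qquad\phi_k(y')^{\mathsf T}\operatorname{adj}(\Gamma)\,\sigma,\quad k\in[s],
\]
where $y'$ is $y$ or one of the $2n$ scenarios at $x$. Their signs determine whether $\Gamma$ is nonsingular and, if so, which scenarios lie in $A(\Gamma^{-1}\sigma)$ and whether $y$ does. So they determine the selected index, $a$, $b$, and $\psi_{\theta\theta'}(x,y)$.

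By Cramer's rule, each scenario is a vector of polynomials of degree at most $(d_y+1)D$ in the parameters, divided by the nonzero polynomial $\det Q_\theta(x^j)$ or $\det Q_{\theta'}(x^j)$. Each function above is therefore a ratio of polynomials of degree at most $(m+1)(d_y+1)D^2$, with nonzero denominator. Its sign is that of the product of numerator and denominator. The total number of functions is at most
\[
2n\,\bigl(3(2ns+m)\bigr)^m\bigl(1+(2n+1)s\bigr).
\]
Warren's bound gives at most $e^{CpV}$ sign vectors. Multiplying by $M(3n)^2$, and by two for the order of the pair, proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Set $\delta^2=\lceil C_1\tau^{-4}Kd_x\log n\rceil/n$, where $C_1$ is a large universal constant. Since $\rho\le1$ and $x^{\mathsf T}\Sigma^{-1}x\ge1$, we may assume $\delta\le1/4$. The blocks have size $n'\ge n/(2K)$.

In Steps 1--4, we fix a coordinate $l$, drop its index, and use upper half-lines as events. Let $S(t)=\pr\{\eps>t\}$, so that $N(u)=\sup_t|\sqrt{S(t+u)}-\sqrt{S(t)}|$. This function is subadditive and nondecreasing in $|u|$. Hence
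\begin{equation}\label{eq:scale}
N(u)\le(1+\lambda)N(u_0)\qquad\text{whenever }|u|\le\lambda u_0,\quad\lambda,u_0\ge0.
\end{equation}

\paragraph{Step 1: the relevant scale.} For integers $k\ge1$ with $k\delta<1$, let $q_k=\inf\{t:S(t)\le(k\delta)^2\}$. These numbers are nonincreasing in $k$, and
\[
\pr\{\eps>q_k\}\le(k\delta)^2\le\pr\{\eps\ge q_k\}.
\]
Let $\omega=\min_k(q_{k-1}-q_{k+1})$, over the indices for which both terms are defined. We claim that $N(\omega)\le3\delta$.

Suppose $\sqrt{S(t)}-\sqrt{S(t+u)}>3\delta$. Then some $k\ge2$ satisfies $\sqrt{S(t+u)}\le(k-1)\delta$ and $(k+1)\delta<\sqrt{S(t)}$. This gives $q_{k-1}\le t+u$ and $q_{k+1}>t$, so $u>\omega$. The claim follows.

\paragraph{Step 2: one quantile regression reaches this scale.} Let $k$ attain $\omega$, and put $\pi=(k\delta)^2$. This is one of the levels used, because $n\delta^2$ is an integer. On one block, let $\theta$ solve \eqref{eq:qr}, and put $v=\theta-\theta^*-q_ke_1$, where $e_1$ is the first coordinate vector. We show that
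\begin{equation}\label{eq:qrgood}
\tau\|v\|_\Sigma\le\omega
\end{equation}
with probability at least $1/2$.

The residuals are $\eps^i-q_k-v\cdot x^i$. By optimality, there are $\xi_i\in[0,1]$ with $\sum_i(\xi_i-\pi)x^i=0$, such that $\xi_i=1$ for positive residuals and $\xi_i=0$ for negative ones. Define $\xi^\circ(\eps)$ to be $1$ above $q_k$ and $0$ below $q_k$, with its value at $q_k$ chosen in $[0,1]$ so that its mean is $\pi$. Then
\begin{equation}\label{eq:kkt}
\frac1{n'}\sum_i(\xi^\circ(\eps^i)-\xi_i)\,v\cdot x^i=v\cdot\frac1{n'}\sum_i(\xi^\circ(\eps^i)-\pi)x^i.
\end{equation}
By independence, the average on the right has expected squared $\Sigma^{-1}$-norm at most $\pi d_x/n'$. With probability at least $3/4$, the right side is therefore at most $2\|v\|_\Sigma\,k\delta\sqrt{d_x/n'}$.

Every summand on the left of \eqref{eq:kkt} is nonnegative. Indeed, if $v\cdot x^i>0$ and $\xi_i>0$, then $\eps^i>q_k$. If $v\cdot x^i<0$ and $\xi_i<1$, then $\eps^i<q_k$.

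Suppose \eqref{eq:qrgood} fails. Then $v\cdot x^i\ge\tau\|v\|_\Sigma$ implies $\xi_i\le\one\{\eps^i>q_{k-1}\}$. Likewise, $v\cdot x^i\le-\tau\|v\|_\Sigma$ implies $\xi_i\ge\one\{\eps^i\ge q_{k+1}\}$. So the left side of \eqref{eq:kkt} is at least $\tau\|v\|_\Sigma$ times the sample mean of
\[
\zeta_v:=\one\{v\cdot X\ge\tau\|v\|_\Sigma\}\bigl(\xi^\circ(\eps)-\one\{\eps>q_{k-1}\}\bigr)+\one\{v\cdot X\le-\tau\|v\|_\Sigma\}\bigl(\one\{\eps\ge q_{k+1}\}-\xi^\circ(\eps)\bigr).
\]
Both differences are nonnegative and have mean at least $(2k-1)\delta^2\ge k\delta^2$. Independence and Assumption~\ref{ass:ball} give $\E\zeta_v\ge\tau k\delta^2$ for each fixed $v\ne0$.

The functions $\zeta_v$ take values in $[0,1]$. By Warren's bound applied to $v/\|v\|_\Sigma$, they have growth $Cd_x\log n$. Apply Lemma~\ref{lem:dev} with $\lambda=1/8$ and $t=3$. With probability at least $3/4$, the sample mean of every $\zeta_v$ is at least
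\[
\tfrac12\tau k\delta^2-Cd_x\log n/n'\ge\tfrac14\tau k\delta^2.
\]
On the intersection of the two events, \eqref{eq:kkt} gives $\tau^2\delta\le8\sqrt{d_x/n'}$. This is false for large $C_1$, which proves \eqref{eq:qrgood}.

The blocks are independent. With probability at least $1-d_y2^{-K}\ge1-\eta/3$, every coordinate therefore has a candidate satisfying \eqref{eq:qrgood}. We condition on a third sample with this property.

\paragraph{Step 3: selection.} For such a candidate, $P^x_\theta$ is the law of $\theta^*\cdot x+\eps+v\cdot(x-X')$, where $X'$ is an independent copy of $X$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:mink}
\rho(P^x_\theta,P^x)^2\le\E\bigl[N(v\cdot(x-X'))^2\bigr].
\end{equation}
This vanishes if $v=0$. Otherwise, Step 1, \eqref{eq:scale}, and \eqref{eq:qrgood} give $N(u)\le3\delta(1+|u|/(\tau\|v\|_\Sigma))$. In either case, $\E_X[\rho(P^X_\theta,P^X)^2]\le C\delta^2/\tau^2$.

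Upper half-lines have the form in Assumption~\ref{ass:events} with $m=s=2$, and the list of candidates satisfies Assumption~\ref{ass:model} with $p=0$ and $M\le nK$. Apply Theorem~\ref{thm:main} with failure probability $\eta/(3d_y)$. With probability at least $1-\eta/3$, the selected fit in every coordinate has $\E_X[\rho_n(X)^2]\le C\delta^2/\tau^2$.

\paragraph{Step 4: all covariates.} By Markov's inequality, $\mathcal G=\{x:\rho_n(x)\le C\delta\tau^{-3/2}\}$ has probability greater than $1-\tau$. Fix $x^\circ\in\mathcal G$. Let $U=\theta^*-\hth$ and $u=U-(U\cdot x^\circ)e_1$, so that $u\cdot x=U\cdot(x-x^\circ)$.

By Assumption~\ref{ass:ball}, some $x\in\mathcal G$ has $|u\cdot x|\ge\tau\|u\|_\Sigma$. Then \eqref{eq:shift} gives $N(\tau\|u\|_\Sigma)\le C\delta\tau^{-3/2}$. Put $w=u/\|u\|_\Sigma$, or $w=0$ if $u=0$. By \eqref{eq:scale},
\begin{equation}\label{eq:row}
N(U\cdot(x'-x))\le C_\tau\delta\,(1+|w\cdot x|+|w\cdot x'|)\qquad\text{for all }x,x'.
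\end{equation}

\paragraph{Step 5: joint events.} Restore the index $l$. For $t,u\in\R^{d_y}$, let $a=\pr\{\eps\in A^t\}$ and $a'=\pr\{\eps\in A^{t+u}\}$. Since $S_l(t_l)\le a$,
\[
a'-a\le\sum_l\bigl(S_l(t_l+u_l)-S_l(t_l)\bigr)_+\le\sum_lN_l(u_l)\bigl(2\sqrt a+N_l(u_l)\bigr).
\]
This inequality and its symmetric counterpart give $|\sqrt{a'}-\sqrt a|\le\sum_lN_l(u_l)$. Arguing as in \eqref{eq:mink} and using \eqref{eq:row}, we obtain
\begin{equation}\label{eq:joint}
\rho(P^x_{\hth},P^x)\le C_\tau\delta\sum_l(1+|w_l\cdot x|)\qquad\text{for all }x.
\end{equation}

Finally, consider the events $\{(x',y'):y'-\theta x'\in A^t\}$, where $t\in\R^{d_y}$ and each row of $\theta$ comes from its list of candidates. They have growth $d_y\log(nK(2n+1))$, and they do not depend on the scenario sample. By \eqref{eq:vc}, with probability at least $1-\eta/3$,
\[
\rho(\hP^x_{\hth},P^x_{\hth})\le Cd_y\delta\qquad\text{for all }x.
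\]
Add this to \eqref{eq:joint}. Both claims follow, because $\E[(w_l\cdot X)^2]\le1$ and $|w_l\cdot x|\le\sqrt{x^{\mathsf T}\Sigma^{-1}x}$. \qed

\end{document}
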